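\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega_{n,j}}
\newcommand{\KL}{\mathrm{KL}_n}
\newcommand{\PIC}{\mathrm{PIC}}
\newcommand{\HH}{\mathbb{H}_n}
\newcommand{\R}{\mathbb{R}}

\title[Jump diffusions with unknown jump support]{Minimax predictive risk and Akaike's penalty for scalar jump diffusions with unknown jump support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uehara showed that Akaike's penalty is asymptotically correct for regular ergodic jump diffusions whose jump distribution has a fixed support. We determine the cost of dropping this condition for scalar models with known drift and diffusion coefficients. The jump density is smooth and positive on a finite union of compact intervals, with unknown endpoints in general position. Suppose that the sample size $n$ and the step $h$ satisfy $nh\to\infty$ and $nh^{3/2}\to0$ at polynomial rates, and that the jump threshold is chosen accordingly. Then the penalty $\omega_n$ for an endpoint diverges. It is asymptotic to $(k-1)\log(1/h)$ if $k\ge2$ jumps are needed to land just beyond the endpoint, and it is of order $(n^2h^3)^{-1}$ if no number of jumps suffices. Our main result is a sharp lower bound: the endpoint adds $\log\omega_n+o(1)$ to the local minimax Kullback--Leibler risk of plug-in prediction. An outward shift of the threshold estimator attains the bound, and at the shifted estimator Akaike's penalty is correct again.
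\end{abstract}

\maketitle

\section{Introduction}

Consider a sample $\mathbf X_n=\{X_{kh_n}\}_{k=0}^n$, with $h_n\to0$ and $T_n=nh_n\to\infty$, from the scalar ergodic jump diffusion
\begin{equation}\label{sde}
dX_t=a(X_t)dt+b(X_t)dw_t+\int zN_\al(dt,dz).
\end{equation}
Here $w$ is a Wiener process and $N_\al$ is an independent Poisson random measure with mean measure $f_\al(z)dzdt$. Let $q_t(x,y;\al)$ be the transition density and put
\[
l_n(\mathbf X_n,\al)=\sum_{k=1}^n\log q_{h_n}(X_{(k-1)h_n},X_{kh_n};\al).
\]
Akaike's principle \cite{Aka} judges a fitted model by $E_{\mathbf Z_n}[l_n(\mathbf Z_n,\hat\al_n)]$, where $\mathbf Z_n$ is an independent replicate of the data. Uehara \cite{Ueh} proved that the maximized threshold quasi-likelihood minus the number of parameters estimates this quantity without asymptotic bias, up to terms common to all candidates. This yields his predictive information criterion (PIC). One of his conditions, \cite[Assumption 2.5(1)]{Ueh}, is that the support of $f_\al$ does not depend on the parameter. It excludes, for instance, uniform jumps with an unknown range.

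We ask how much of the result survives without this condition. For independent observations with an unknown endpoint the question is degenerate, because the fitted density vanishes on part of the true support and its expected logarithm is $-\infty$. The transition density of \eqref{sde}, however, is positive everywhere. The fitted model explains a future jump that falls just outside the fitted support either by several jumps in one sampling interval or, failing that, by a large deviation of the diffusion. The loss is finite, and it depends on the additive structure of the support.

We take $a$ and $b$ to be known, and $f_\al$ to be smooth and positive on a finite union of compact intervals and zero elsewhere. An endpoint has \emph{order} $k$ if $k$ is the least integer $\ge2$ such that the endpoint is a sum of $k$ points of the support. Suppose that the endpoints are in general position, and that $nh_n\to\infty$ and $nh_n^{1+\rho}\to0$ polynomially, where $h_n^\rho$, $\rho<1/2$, is the jump threshold. We show that one unknown endpoint makes the following leading contributions.
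\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}\hline
 & order $k<\infty$ & order $\infty$\\\hline
penalty and risk of the threshold estimator & $(k-1)\log(1/h_n)$ & $\mathrm{const}/(n^2h_n^3)$\\
local minimax risk of plug-in prediction & $\log\log(1/h_n)$ & $\log(1/(n^2h_n^3))$\\
penalty of our minimax estimator & $1$ & $1$\\\hline
\end{tabular}
\end{center}
A regular parameter has penalty $1$ and risk $1/2$. The second row is our main result, and we obtain it up to an additive $o(1)$. It shows that no choice of estimator restores the bounded risk of regular models. For steps $h_n=n^{-\tau}$ with $1/2<\tau<1$, the minimax risk diverges exactly when $\tau>2/3$. In the window $n^{-3/5}\lesssim h_n\lesssim n^{-4/7}$ of \cite{Ueh} it is bounded, but the threshold estimator has risk at least of order $n^{1/10}$.

The threshold quasi-likelihood comes from \cite{SY,OY}, its efficiency from \cite{OU}, and the corresponding criterion for diffusions from \cite{Uch}. The later criteria of \cite{EM,KU} select the continuous part of a process with jumps. Nonstandard Akaike penalties are known for change points \cite{Nin,GHH}, where they remain bounded. The exponential limit experiment for an endpoint is classical, as is the inefficiency of maximum likelihood in it \cite{IH,HP}. Amiri and Dachian \cite{AD} found a transition between regular and nonregular estimation for a Poisson intensity with a steep front. The quantity $nh_n^{3/2}$ plays the role of their critical parameter. That the small-time order of a transition density counts the jumps needed to reach a point is known from \cite{Ish,Pic}. To our knowledge, the diverging penalties, the minimax predictive risk and the link between them are new.

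Section \ref{Main} contains the assumptions and the results, Section \ref{Ex} evaluates them in examples, and Section \ref{App} gives the proofs.

\section{Main result}\label{Main}

Let $I_1<\dots<I_{2M}$ be disjoint compact intervals that do not contain $0$. Some of them may be single points. Let $J$ be the set of indices of the others, and let $m=|J|$. The model is \eqref{sde} with
\[
f_\al=g_\beta1_{K_\theta},\qquad K_\theta=\bigcup_{i=1}^M[\theta_{2i-1},\theta_{2i}],\qquad \al=(\beta,\theta)\in\Theta=\Theta_\beta\times\prod_jI_j,
\]
where $\Theta_\beta\subset\R^p$. An unknown intensity is counted in $\beta$. We regard $\Theta$ as a subset of $\R^{p+m}$, and sums over $j$ run over $J$. We use the following notation.
\begin{itemize}
\item $S=b^2$, $\lambda_\al=\int f_\al$, and $\Delta_kX=X_{kh_n}-X_{(k-1)h_n}$.
\item $s_j=(-1)^j$ is the outward direction at $\theta_j$, and $g_j=g_j(\al)=g_\beta(\theta_j)$.
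\item $\overline K=\bigcup_\theta K_\theta$ and $\underline K=\bigcap_\theta K_\theta$.
\item $kK$ is the set of sums of $k$ points of $K$, with $0K=\{0\}$, and $f^{*k}$ is the $k$-fold convolution.
\item $k_j=k_j(\theta)=\inf\{k\ge2:\theta_j\in kK_\theta\}$ is the order of $\theta_j$, with $\inf\emptyset=\infty$.
\item $\Gamma=\Gamma(\al)=\int_{K_\theta}(\partial_\beta g_\beta)^{\otimes2}/g_\beta\,dz$.
\item $d(z,A)$ is the distance from $z$ to $A$, and $\phi_v$ is the density of $N(0,v)$.
\item $c$ and $C$ are positive constants that may change at each occurrence. They do not depend on $n$, on the state or on the parameter.
\end{itemize}

\subsection{Assumptions}

\begin{Assumption}[Coefficients]\label{A1}
The initial value $X_0$ is nonrandom. The functions $a,\partial_xa,b,\partial_xb,\partial_x^2b$ are bounded and continuous, $\inf b>0$, and
\[
\limsup_{|x|\to\infty}\ \sup_{\al\in\Theta}\ \operatorname{sgn}(x)\Big(a(x)+\int zf_\al(z)dz\Big)<0.
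\]
\end{Assumption}

\begin{Assumption}[Jump density]\label{A2}
The set $\Theta_\beta$ is compact and convex. The map $(\beta,z)\mapsto g_\beta(z)$ is positive and $C^3$ on a neighborhood of $\Theta_\beta\times\operatorname{conv}\overline K$. Moreover, $\int_{\underline K}(g_\beta-g_{\beta'})^2dz\ge c|\beta-\beta'|^2$ for all $\beta,\beta'$.
\end{Assumption}

\begin{Assumption}[General position]\label{A3}
The point $\al_0$ is interior to $\Theta$, and $f_{\al_0}^{*k_j}(\theta_{0,j})>0$ for every $j\in J$ with $k_j=k_j(\theta_0)<\infty$.
\end{Assumption}

Fix a threshold exponent $\rho\in(0,1/2)$.

\begin{Assumption}[Sampling]\label{A4}
For some $\epsilon_0>0$ and all large $n$, $nh_n\ge n^{\epsilon_0}$ and $nh_n^{1+\rho}\le n^{-\epsilon_0}$.
\end{Assumption}

We record some consequences of these conditions.
\begin{itemize}
\item For small $\gamma>0$, the generator maps $\cosh(\gamma x)$ to a function bounded above by $C-c\cosh(\gamma x)$. Also $q_1(x,y;\al)\ge c\phi_c(y-x)$ by \eqref{G1} below. By Harris' theorem \cite{HM}, a geometric drift condition and a minorization on sublevel sets imply geometric ergodicity, with constants determined by these two conditions. Hence there are invariant laws $\pi_\al$ such that
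\begin{equation}\label{erg}
\sup_\al\|\mathcal L_\al(X_t)-\pi_\al\|_{TV}\le Ce^{-ct}.
\end{equation}
Coupling the Poisson measures gives $\|\pi_\al-\pi_{\al'}\|_{TV}\le C(e^{-ct}+t|\al-\al'|)$ for all $t$. Thus $\al\mapsto\pi_\al$ is uniformly continuous.
\item Assumption \ref{A3} can fail only if $\theta_{0,j}$ is a sum of $k_j$ endpoints. If $K_\theta$ meets both half-lines, it has interior points of opposite signs with a rational ratio. Then $0$ is interior to some $kK_\theta$, and all orders are finite. Otherwise only finitely many $kK_\theta$ meet a given bounded set. We can therefore fix a closed ball $V\subset\operatorname{int}\Theta$ centered at $\al_0$ such that, on a neighborhood of $V$, the orders are constant,
\begin{equation}\label{gen}
d(\theta_j,kK_\theta)\ge c\quad(2\le k<k_j),\qquad f_\al^{*k_j}(\theta_j)\ge c\quad(k_j<\infty).
\end{equation}
The radius of $V$ may be arbitrarily small.
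\item The second inequality in Assumption \ref{A4} is the balance condition \cite[Assumption 2.6(2)]{Ueh} for a scalar jump density that is positive at the origin. For $h_n=n^{-\tau}$ with $2/3<\tau<1$, Assumption \ref{A4} holds whenever $1/\tau-1<\rho<1/2$.
\end{itemize}

\subsection{Quasi-likelihood analysis}

Put $L_n=\{|z|\le h_n^\rho\}$. Since $a$ and $b$ are known, only the jump part of the threshold quasi-likelihood matters:
\[
\HH(\al)=\sum_{k:\,\Delta_kX\in\overline K\setminus L_n}\log f_\al(\Delta_kX)-T_n\lambda_\al,\qquad\log0=-\infty.
\]
We call the increments in this sum \emph{retained}. The truncation to $\overline K$ removes the increments that no parameter can explain by one jump. The truncation of \cite{Ueh} would also remove $\overline K\setminus\underline K$, and with it all information about $\theta$.

Let $\hat\al_n=(\hat\beta_n,\hat\theta_n)$ be a measurable maximizer of $\HH$. Then $\hat\theta_{n,j}$ is the outermost retained increment in $I_j$, or the inner end of $I_j$ if there is none.

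When $\al$ is the true value, define $\HH^0$ as $\HH(\al)$ with $\overline K$ replaced by $K_\theta$. This reference term is finite, and it is the same for all candidate models. The loss, the risk and the Akaike penalty of a $\Theta$-valued estimator $\check\al_n$ are
\begin{align*}
\KL(\al,\al')&=E_\al[l_n(\mathbf Z_n,\al)-l_n(\mathbf Z_n,\al')],\\
R_n(\al,\check\al_n)&=E_\al[\KL(\al,\check\al_n)],\\
B_n(\al,\check\al_n)&=E_\al[\HH(\check\al_n)-\HH^0]+R_n(\al,\check\al_n).
\end{align*}
In these terms, the conclusion of \cite[Theorem 2.15]{Ueh} reads $B_n(\al,\hat\al_n)\to\dim\Theta$. It is what justifies
\[
\PIC=-2\HH(\hat\al_n)+2\dim\Theta.
\]

\subsection{Main result}

For $j\in J$, define
\begin{equation}\label{omega}
\om(\al)=\begin{cases}
\displaystyle(k_j-1)\log\frac1{h_n}+\log\frac{k_j!\,g_j}{f_\al^{*k_j}(\theta_j)},&k_j<\infty,\\[3mm]
\displaystyle\frac1{g_j^2\,n^2h_n^3}\int\frac{\pi_\al(dx)}{S(x)\vee S(x+\theta_j)},&k_j=\infty.
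\end{cases}
\end{equation}
Under Assumption \ref{A4}, $\om\to\infty$ and $\om=o(n)$ uniformly near $V$. Put $\psi_j(v)=v_+$ if $k_j<\infty$, and $\psi_j(v)=v_+^3/6$ if $k_j=\infty$. In both cases $\int_0^\infty\psi_j(v)e^{-v}dv=1$.

We begin with the shape of the loss. Call a pair $(\al,\al')$ \emph{local} if $\al\in V$ and
\[
\sqrt{T_n}|\beta'-\beta|\vee T_n|\theta'-\theta|\le(\log n)^4.
\]

\begin{Prop}\label{loss}
Suppose that Assumptions \ref{A1}--\ref{A4} hold. Put $u=\sqrt{T_n}(\beta'-\beta)$ and $v_j=T_ng_js_j(\theta_j-\theta'_j)$. Uniformly over local pairs,
\[
\KL(\al,\al')=\frac12u^\top\Gamma u+\sum_j\big\{(1+\epsilon_{n,j})\,\om(\al)\psi_j(v_j)-v_j\big\}+o(1),
\]
where $\epsilon_{n,j}=0$ if $k_j<\infty$, and $\epsilon_{n,j}=o(1)$ if $k_j=\infty$.
\end{Prop}

The next theorem is the lower bound.

\begin{Thm}\label{lower}
Under Assumptions \ref{A1}--\ref{A4},
\[
\liminf_{n\to\infty}\ \inf_{\check\al_n}\ \sup_{\al\in V}\Big\{R_n(\al,\check\al_n)-\frac p2-\sum_j\log\om(\al)\Big\}\ge0.
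\]
The infimum is over all $\Theta$-valued estimators, including those that use the whole path $(X_t)_{t\le T_n}$.
\end{Thm}

To attain the bound, we enlarge the fitted support. Let $\hat\omega_{n,j}$ be $\om(\hat\al_n)$, computed with the order $k_j(\hat\theta_n)$ and clipped to $[1,n]$. Define $\tilde\al_n=(\hat\beta_n,\tilde\theta_n)$, where $\tilde\theta_{n,j}$ is the point of $I_j$ nearest to
\[
\hat\theta_{n,j}+s_j\frac{\log\hat\omega_{n,j}}{T_n\,g_j(\hat\al_n)}.
\]

\begin{Thm}\label{upper}
Under Assumptions \ref{A1}--\ref{A4}, the following hold uniformly in $\al\in V$.
\begin{enumerate}
\item With $\kappa_n=1+\sum_{j:k_j=\infty}\om(\al)$,
\begin{align*}
B_n(\al,\hat\al_n)&=p+\sum_j\om(\al)+o(\kappa_n),\\
R_n(\al,\hat\al_n)&=\frac p2+\sum_j(\om(\al)-1)+o(\kappa_n).
\end{align*}
\item The shifted estimator satisfies
\begin{align*}
B_n(\al,\tilde\al_n)&=p+m+o(1),\\
R_n(\al,\tilde\al_n)&=\frac p2+\sum_j\log\om(\al)+o(1).
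\end{align*}
\end{enumerate}
\end{Thm}

\begin{Rem}
For $m=0$, part (1) gives the usual penalty $p$. Thus the discontinuity of $f_\al$ is harmless by itself, and the divergence comes from estimating its position. The two statements in (2) have a common cause. An outward shift by $\zeta/(T_ng_j)$ leads to the risk $\zeta-1+\om e^{-\zeta}$ and to the penalty $\om e^{-\zeta}$. The risk is smallest exactly when the penalty equals $1$.
\end{Rem}

By Theorem \ref{upper}(2), the criterion
\[
\widetilde\PIC=-2\HH(\tilde\al_n)+2\dim\Theta
\]
is asymptotically unbiased. The proof shows that $\widetilde\PIC=\PIC+2\sum_j\log\om+o_p(1)$. The added term is of order $\log\log n$ for an endpoint of finite order, and of order $\log n$ otherwise. This changes the selection probability of \cite[Theorem 2.16]{Ueh}.

\begin{Cor}\label{select}
Let the model $\mathcal M$ satisfy Assumptions \ref{A1}--\ref{A4} with true value $\al_0$. Let $\mathcal M_\star$ be obtained by fixing $r\ge1$ of its unknown endpoints at their true values. Then
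\[
P(\PIC_{\mathcal M_\star}>\PIC_{\mathcal M})\to P(\chi^2(2r)>2r),\qquad
P(\widetilde\PIC_{\mathcal M_\star}>\widetilde\PIC_{\mathcal M})\to0.
\]
\end{Cor}

For $r=1$ the first limit is $e^{-1}\approx0.368$, against $0.157$ for a regular parameter. The unbiased criterion discards a redundant endpoint with probability tending to one.

Finally, we treat slower sampling, which includes the window of \cite[Assumption 2.6(1)]{Ueh}.

\begin{Thm}\label{slow}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, that $m\ge1$, that $\liminf nh_n^{3/2}>0$, and that $nh_n^2\le n^{-\epsilon_0}$ for some $\epsilon_0>0$. Then the following hold for large $n$.
\begin{enumerate}
\item Every estimator with $\HH(\check\al_n)>-\infty$ a.s.\ satisfies $\inf_{\al\in V}R_n(\al,\check\al_n)\ge c\,nh_n^{3/2}-C$.
\item There is an estimator $\bar\al_n$ with $\sup_{\al\in V}R_n(\al,\bar\al_n)\le C$.
\end{enumerate}
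\end{Thm}

\begin{Rem}
Theorem \ref{lower} concerns prediction by a member of the model, which is what PIC evaluates. We make no claim about predictive densities outside the model, about estimated drift and diffusion coefficients, or about higher dimensions.
\end{Rem}

\section{Examples}\label{Ex}

Take $b\equiv\sigma$ and $a(x)=-A\tanh x$ with $A$ large. For uniform jumps, $f_\al=\beta1_{[\theta_1,\theta_2]}$, we have
\[
f_\al^{*2}(z)=\beta^2\big((z-2\theta_1)\wedge(2\theta_2-z)\big)_+.
\]
Let all three parameters be unknown, and let Assumption \ref{A4} hold.

\emph{Two-sided jumps.} If $\theta_1<0<\theta_2$, both endpoints have order $2$, and $\om=\log(2/(\beta|\theta_j|h_n))$. The penalty of $\hat\al_n$ and the local minimax risk are
\[
1+\log\frac4{\beta^2|\theta_1|\theta_2h_n^2}+o(1)\qquad\text{and}\qquad\frac12+2\log\log\frac1{h_n}+o(1).
\]
For unit intensity on $[-1,1]$ and $h_n=10^{-4}$, the first formula gives about $22.2$, where PIC charges $3$.

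\emph{Positive jumps.} If $0<\theta_1<\theta_2$, then $k_1=\infty$. The upper endpoint has order $2$ if $\theta_2>2\theta_1$, and order $\infty$ if $\theta_2<2\theta_1$. For $h_n=n^{-\tau}$, its contribution to the minimax risk is, up to $o(1)$,
\[
\log\log n+\log\tau\quad(\theta_2>2\theta_1),\qquad(3\tau-2)\log n-2\log(\beta\sigma)\quad(\theta_2<2\theta_1).
\]
The jump density near $\theta_2$ is the same in the two cases. The order of the risk is decided by the position of the other endpoint.

\emph{Every order occurs.} Let $k\ge2$ and $0<\epsilon<1/(2k)$. The largest point of $[1,1+\epsilon]\cup[k-\epsilon,k+\epsilon]$ has order $k$. It is interior to $[k,k+k\epsilon]$, so Assumption \ref{A3} holds when it is the only unknown endpoint.

\section{Appendix}\label{App}

Write $h=h_n$, $T=T_n$, $\ell=\log n$ and $\eta=\ell\sqrt h$, and take $n$ large. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$. In both sampling regimes, $n^{-1}\le h\le n^{-1/2}$ and $T\eta^2\to0$. Under Assumption \ref{A4}, the quantities $1/T$, $Th^\rho$ and $T\sqrt h$ are at most $n^{-\epsilon_0}$, so they absorb any power of $\ell$. Put $\Psi(y,y')=y\log(y/y')-y+y'$.

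\subsection{Transition density estimates}

Let $p_t$ be the transition density of \eqref{sde} without jumps. The map $x\mapsto\int_0^xdu/b(u)$ turns that process into one with unit diffusion coefficient and a drift $\mu$ that is bounded with bounded derivative. By Girsanov's formula (see \cite{DF}), the transition density of the new process from $u$ to $v$ is
\[
\phi_t(v-u)\,e^{\int_u^v\mu}\,E\exp\Big(-\frac12\int_0^t(\mu^2+\partial\mu)(Y_s)ds\Big),
\]
where $Y$ is a Brownian bridge from $u$ to $v$. Hence
\[
p_t(x,x+y)=\frac1{b(x+y)}\phi_t\Big(\int_x^{x+y}\frac{du}{b(u)}\Big)e^{O(|y|+t)}.
\]
For $t\le1$ this gives
\begin{equation}\label{G1}
c\phi_{ct}(y)\le p_t(x,x+y)\le C\phi_{Ct}(y).
\end{equation}
If $t\vee|y|\vee|x-\bar x|\le r$ with $r$ small, it also gives
\begin{equation}\label{G2}
(1-Cr)\phi_{(1-Cr)tS(\bar x)}(y)\le p_t(x,x+y)\le(1+Cr)\phi_{(1+Cr)tS(\bar x)}(y).
\end{equation}

We drop the parameter from $f,g,K,\lambda$. As in \cite{OU,Ueh}, we condition on the number of jumps and write $q_h(x,x+z;\al)=e^{-\lambda h}Q$, where $Q=\sum_{k\ge0}Q_k$, $Q_0=p_h(x,x+z)$, and
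\begin{equation}\label{Qk}
Q_k=\int\!\!\int\prod_{i=0}^kp_{\tau_i}(x_i,x_i+y_i)\prod_{i=1}^kf(\xi_i)\ dy_0\cdots dy_k\,d\xi_1\cdots d\xi_{k-1}\,d\tau.
\end{equation}
Here $\tau$ ranges over the simplex $\{\tau_i\ge0,\ \sum_{i=0}^k\tau_i=h\}$ of volume $h^k/k!$, and
\[
x_0=x,\qquad x_i=x_{i-1}+y_{i-1}+\xi_i,\qquad\xi_k=z-\sum_{i=0}^ky_i-\sum_{i<k}\xi_i.
\]
In particular, by \eqref{G1},
\begin{equation}\label{Q1}
Q_1=h\int f(\xi)\varkappa(\xi)d\xi,\qquad c\phi_{ch}(z-\xi)\le\varkappa(\xi)\le C\phi_{Ch}(z-\xi),
\end{equation}
where $\varkappa$ depends on $(h,x,z)$ but not on $\al$.

\begin{Lem}\label{dens}
The following hold uniformly in $x$, $z$ and $\al\in\Theta$.
\begin{enumerate}
\item For $k\ge0$, $Q_k\ge\exp\{-C(1+k^2)\ell-Cd(z,kK)^2/h\}$.
\item For $k\ge1$, $Q_k\le\frac{(Ch)^k}{k!}\exp\{-c\,d(z,kK)^2/h\}$.
\item For fixed $k\ge2$, $Q_k=\frac{h^k}{k!}(f^{*k}(z)+O(\eta))$.
\item If $d(z,\partial K\cup\{0\})>\eta$, then $Q=h(f(z)+O(\eta))$.
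\end{enumerate}
\end{Lem}

\begin{proof}
By \eqref{G1}, $k!h^{-k}Q_k$ lies between $c^{k+1}(f^{*k}*\phi_{ch})(z)$ and $C^{k+1}(f^{*k}*\phi_{Ch})(z)$. Since $f^{*k}\le C^k1_{kK}$, (2) follows. For (1), choose $k$ points of $K$ whose sum is nearest to $z$. Restrict each jump to a subinterval of $K$ of length $\sqrt h$ containing the corresponding point. This gives
\[
(f^{*k}*\phi_{ch})(z)\ge(c\sqrt h)^k\phi_{ch}\big(d(z,kK)+k\sqrt h\big).
\]

Now fix $k\ge1$. By \eqref{G1}, restricting \eqref{Qk} to $\max_i|y_i|\le\eta/(k+1)$ causes a negligible error. Put $\xi^*=z-\sum_{i<k}\xi_i$. On the restricted set,
\[
|f(\xi_k)-f(\xi^*)|\le C\eta+C1\{d(\xi^*,\partial K)\le\eta\}.
\]
So replacing $f(\xi_k)$ by $f(\xi^*)$ costs $O(h^k\eta)$ if $k\ge2$, and also if $k=1$ and $d(z,\partial K)>\eta$. Apply \eqref{G2} with $r=\eta$, taking $\bar x=x+\xi_1+\dots+\xi_i$ for $i<k$ and $\bar x=x+z$ for $i=k$. The integral over $y_0,\dots,y_k$ is then $1+O(\eta)$. This proves (3). It also proves (4), because $Q_0$ is negligible for $|z|>\eta$ and $\sum_{k\ge2}Q_k\le Ch^2$.
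\end{proof}

From now on, $\al$ is the true value, and a prime refers to a second value $\al'$. Let $W_j$ be the interval between $\theta_j$ and $\theta_j'$, and put
\[
\delta_j=s_j(\theta_j-\theta_j'),\qquad\delta=\max_j(\delta_j)_+,\qquad
D_n(\al,\al')=T|\beta-\beta'|^2+T\sum_j\Big(|\delta_j|\wedge\frac{\delta_j^2}{\sqrt h}\Big).
\]
A maximum over an empty set is $0$. The set $K'$ misses the part $W_j$ of $K$ exactly when $\delta_j>0$.

Let $E_x$ refer to one step of length $h$ from $x$ under $\al$. Write the increment as $z=\varepsilon+\xi_1+\dots+\xi_\nu$, where $\xi_1,\dots,\xi_\nu$ are the jumps and $\varepsilon$ is the continuous part. Since $a$ and $b$ are bounded, the conditional probability of $|\varepsilon|>r\sqrt h$ given the jumps is at most $Ce^{-cr^2}$. By Lemma \ref{dens}(1) and the bound $Q,Q'\le Ch^{-1/2}$, each of $|\log Q|$, $|\log Q'|$, $|\log Q_\nu|$, $|\log Q'_\nu|$ is at most $C\Xi$, where
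\[
\Xi=(1+\nu^2)\ell+\frac{\varepsilon^2}h+\frac\nu h\sum_{i\le\nu}d(\xi_i,K')^2.
\]
The quantity $E_x[\Xi;|\varepsilon|>\eta]$ is negligible. Since $\int d(\xi,K')^2f(\xi)d\xi\le C\delta^3$,
\begin{equation}\label{Xi}
E_x[\Xi;\nu=1]\le C(h\ell+\delta^3),\qquad E_x[\Xi;\nu\ge2]\le Ch(h\ell+\delta^3).
\end{equation}
Both $Q$ and $Q'$ lie in $[Q_0,Q_0+Ch]$, so $Q_0|\log(Q/Q')|\le Ch$. Integrating over $|z|\le\eta$, and adding the negligible part $|\varepsilon|>\eta$, gives
\begin{equation}\label{nojump}
E_x\big[|\log(Q/Q')|;\nu=0\big]\le Ch\eta.
\end{equation}
Finally, with $\bar\pi_n=n^{-1}\sum_{k<n}\mathcal L_\al(X_{kh})$,
\begin{equation}\label{KL}
\KL(\al,\al')=T(\lambda'-\lambda)+n\int E_x[\log(Q/Q')]\,\bar\pi_n(dx).
\end{equation}

\begin{Lem}\label{global}
Let $H(x)=\int\big(\sqrt{q_h(x,y;\al)}-\sqrt{q_h(x,y;\al')}\big)^2dy$. In both sampling regimes, for all $\al,\al'\in\Theta$,
\[
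cD_n(\al,\al')-C\le n\inf_xH(x)\le\KL(\al,\al')\le C(T\ell+n\delta^3).
\]
\end{Lem}

\begin{proof}
The last inequality follows from \eqref{Xi}--\eqref{KL}. The middle one is the usual comparison of the Hellinger and Kullback--Leibler divergences.

For the first, abbreviate the two densities to $q,q'$. Both are at most $Ch$ for $|z|>\eta$, so $H\ge ch^{-1}\int_{|z|>\eta}(q-q')^2dz$. Apply Lemma \ref{dens}(4) on $\underline K$ with a set of measure $O(\eta)$ removed. Assumption \ref{A2} gives
\[
nH\ge cT|\beta-\beta'|^2-CT\eta^2.
\]
If $d(z,W_j)\le\sqrt h$, then \eqref{Q1} and Lemma \ref{dens}(2) give
\[
|q-q'|\ge ch\big(1\wedge|\delta_j|/\sqrt h\big)-Ch(|\beta-\beta'|+h).
\]
Such $z$ fill an interval of length $|\delta_j|+2\sqrt h$. Hence
\[
nH\ge cT\big(|\delta_j|\wedge\delta_j^2/\sqrt h\big)-CT|\beta-\beta'|^2-C.
\]
A weighted average of these bounds, with small weights on the latter ones, proves the claim.
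\end{proof}

\subsection{Proof of Proposition \ref{loss}}

By \eqref{Xi} and \eqref{nojump}, the events $\{\nu\ne1\}$ and $\{|\varepsilon|>\eta\}$ contribute $O(T\eta+Th\ell+T\delta^3)=o(1)$ to \eqref{KL}. So let $z=\xi+\varepsilon$ with $|\varepsilon|\le\eta$, where the single jump $\xi$ has the subprobability density $he^{-\lambda h}f$. Let $G$ be the set of points within $\ell\eta$ of $\partial K\cup\partial K'\cup\{0\}$. There are four cases.

\emph{Case 1: $\xi\in(K\cap K')\setminus G$.} Lemma \ref{dens}(4) gives $\log(Q/Q')=\log(g/g')(\xi)+O(\eta)$.

\emph{Case 2: $\xi\in W_j\setminus G$, $\delta_j>0$ and $k_j<\infty$.} Here $Q=h(g(z)+O(\eta))$. The terms $Q'_k$ with $k<k_j$ are negligible by \eqref{gen}, \eqref{G1} and Lemma \ref{dens}(2). Those with $k>k_j$ sum to $O(h^{k_j+1})$. For $k\ge2$, the map $(\al,z)\mapsto f_\al^{*k}(z)$ is Lipschitz, because $f_\al$ is bounded and $(\al,z)\mapsto f_\al(z-\cdot)$ is Lipschitz into $L^1$. Lemma \ref{dens}(3) therefore gives
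\[
\log(Q/Q')=\om(\al)+O(\ell^4T^{-1/2}).
\]

\emph{Case 3: $\xi\in W_j\setminus G$, $\delta_j>0$ and $k_j=\infty$.} Put $\bar S=S(x)\vee S(x+\theta_j)$ and $r=d(z,K')$. Then $r=(1+o(1))|\xi-\theta_j'|$, $r\to0$ and $r^2/h\ge\ell^4/2$. We claim that
\begin{equation}\label{ld}
\log(Q/Q')=(1+o(1))\frac{r^2}{2h\bar S}.
\end{equation}
We have $|\log Q|=O(\ell)$, and $\sum_{k\ne1}Q_k'\le Ce^{-c/h}$ by \eqref{gen}. It remains to estimate $Q_1'$ in \eqref{Qk}.

The integrand vanishes unless $|y_0+y_1|\ge r$. For a large constant $A$, the part $|y_0|\vee|y_1|>Ar$ contributes at most $Che^{-cA^2r^2/h}$ by \eqref{G1}. On the rest, $x_1=x+\theta_j+o(1)$, so \eqref{G2} applies to both factors. The two Gaussian variances add up to at most $(1+o(1))h\bar S$. Hence
\[
Q_1'\le Ch\exp\{-(1-o(1))r^2/(2h\bar S)\}.
\]
For the reverse bound, suppose that $\bar S=S(x)$; otherwise exchange the indices $0$ and $1$. Restrict the integral to
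\[
\tau_1\le h/\ell,\qquad|y_1|\le\sqrt h,\qquad r+\sqrt h\le s_jy_0\le r+2\sqrt h.
\]
There $z-y_0-y_1\in K'$. Using \eqref{G1} for $y_1$ and \eqref{G2} for $y_0$, we get
\[
Q_1'\ge c(h/\ell)\exp\{-(1+o(1))r^2/(2h\bar S)\}.
\]
This proves \eqref{ld}.

\emph{Case 4: $\xi\in K\cap G$.} Put $\delta_\infty=\max_{j:k_j=\infty}(\delta_j)_+$. Then $|\log(Q/Q')|\le C(\ell^2+\delta_\infty^2/h)$. This follows from the bound by $C\Xi$, except when $\xi\in W_j$ with $k_j<\infty$. In that case we use $Q'\ge ch^{k_j}$, from Lemma \ref{dens}(3).

The expressions in Cases 1--3 obey the bound of Case 4 as well, and $G$ has measure $O(\ell\eta)$. So using them on $G$ too changes \eqref{KL} by at most
\[
CT\ell\eta(\ell^2+\delta_\infty^2/h)\le C\ell^{-1}n\delta_\infty^3+C\ell^8T\sqrt h.
\]
To see the inequality, distinguish $\delta_\infty\ge\ell^2\eta$ from $\delta_\infty<\ell^2\eta$. This error is admissible, because $n(\delta_j)_+^3\le C\om\psi_j(v_j)$ when $k_j=\infty$.

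We now integrate over $\xi$ and $x$. Case 1 and the first term of \eqref{KL} give, up to $o(1)$,
\[
T\int_{K\cap K'}\Psi(g,g')+T\int_{K'\setminus K}g'-T\int_{K\setminus K'}g=\frac12u^\top\Gamma u-\sum_jv_j+o(1).
\]
Case 2 gives $\om(v_j)_++o(1)$. By \eqref{erg}, $\|\bar\pi_n-\pi_\al\|_{TV}\le C/T$, so Case 3 gives
\[
(1+o(1))\frac{Tg_j(\delta_j)_+^3}{6h}\int\frac{\pi_\al(dx)}{S(x)\vee S(x+\theta_j)}=(1+o(1))\,\om\frac{(v_j)_+^3}6.
\]
Adding the three contributions completes the proof.\qed

\subsection{Proof of Theorem \ref{lower}}

Let $\Pi$ be the point process of the jump sizes in $[0,T]$. Under $P_\al$ it is Poisson with intensity $Tf_\al$. Put
\[
\Pi_\al=\Pi-Tf_\al(z)dz,\qquad\|\Pi_\al\|=\sup_z|\Pi_\al(-\infty,z]|,\qquad\Delta_n(\al)=T^{-1/2}\int\partial_\beta\log g_\beta\,d\Pi_\al.
\]
The exponential maximal inequality and integration by parts give
\begin{equation}\label{pois}
P_\al(\|\Pi_\al\|>\ell\sqrt T)\le2e^{-c\ell^2},\qquad\Big|\int\varphi\,d\Pi_\al\Big|\le C\|\varphi\|_{C^1}\|\Pi_\al\|,
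\end{equation}
where the $C^1$ norm is taken on $\operatorname{conv}\overline K$.

In the rest of this subsection, $g_j,\Gamma,\om,\Delta_n$ are evaluated at $\al_0$. We use the coordinates
\[
\beta=\beta_0+u/\sqrt T,\qquad\theta_j=\theta_{0,j}+s_jt_j/(Tg_j),
\]
and give $(u,t)$ the uniform prior on $[0,\ell^3]^{p+m}$. On its support, $\al\in V$ and $\om(\al)/\om\to1$ uniformly. It is therefore enough to show that the Bayes risk is at least $R^*-o(1)$, where
\[
R^*=\frac p2+\sum_j\log\om=O(\ell).
\]

\emph{Step 1: the posterior.} The conditional law of the path given $\Pi$ does not depend on $\al$. So the posterior given both is proportional to $e^{-T\lambda_\al}\prod_{\xi\in\Pi}f_\al(\xi)$ on the prior support.

Let $t_j^*$ be the coordinate of the outermost point of $\Pi$ in $I_j$, and let $u^*=\Gamma^{-1}\Delta_n$. Let $F_n$ be the event that $\|\Pi_{\al_0}\|\le\ell^4\sqrt T$ and that all coordinates of $(u^*,t^*)$ exist and lie in $[\ell^{3/2},\ell^3-\ell^{3/2}]$.

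Given $(u,t)$, the mean of $\Delta_n$ is $\Gamma u+o(1)$. Use \eqref{pois} and the Poisson void probabilities. Outside an event of negligible probability, the bound on $\|\Pi_{\al_0}\|$ holds and each coordinate of $(u^*,t^*)-(u,t)$ is at most $\ell^{3/2}$ in absolute value. Averaging over the prior yields
\begin{equation}\label{Fn}
P(F_n)\ge1-C\ell^{-3/2}.
\end{equation}

The likelihood vanishes unless $t_j\ge t_j^*$ for all $j$. On $F_n$, Taylor's formula and \eqref{pois} show that its logarithm is otherwise
\[
\text{const}+\Delta_n^\top u-\frac12u^\top\Gamma u-\sum_jt_j+O(\ell^{10}T^{-1/2}).
\]
Hence the posterior dominates $(1-o(1/\ell))P^*$, where $P^*$ is the following product law. The vector $u$ is $N(u^*,\Gamma^{-1})$ conditioned on $[0,\ell^3]^p$. Each $Y_j=t_j-t_j^*$ is standard exponential conditioned on $[0,\ell^3-t_j^*]$, an interval of length at least $\ell^{3/2}$.

\emph{Step 2: the posterior risk.} We show that on $F_n$,
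\begin{equation}\label{post}
\inf_{\al'\in\Theta}E^*[\KL(\al,\al')]\ge R^*-o(1).
\end{equation}
Let $\al'$ have coordinates $(u',t')$. If $|u'|+|t'|>\ell^{7/2}$, then Lemma \ref{global} and $T\sqrt h\to0$ give $\KL\ge\ell^2>R^*$ on the whole prior support.

Otherwise every pair $(\al,\al')$ is local, and Proposition \ref{loss} gives
\[
\KL\ge\frac12(u-u')^\top\Gamma(u-u')+\sum_j\big\{\omega_j^-\psi_j(t_j-t_j')-(t_j-t_j')\big\}-o(1),
\]
with nonrandom $\omega_j^-=(1-o(1))\om$. The point $u^*$ is at distance at least $\ell^{3/2}$ from the boundary of the cube. So the $P^*$-mean of the quadratic term is at least
\[
\tfrac12\operatorname{tr}\big(\Gamma\operatorname{Cov}^*(u)\big)=p/2-o(1).
\]

Put $\zeta=t_j'-t_j^*$. Since $E^*Y_j\le1$, the mean of the $j$th term is at least
\[
\Lambda(\zeta)=\zeta-1+\omega_j^-E^*\psi_j(Y_j-\zeta).
\]
Write $\dot\psi_j$ for the derivative of $\psi_j$. The function $\Lambda$ decreases on $(-\infty,0]$, because $\psi_j$ is convex and $\omega_j^-E^*\dot\psi_j(Y_j)\to\infty$. For $\zeta>\ell^{3/2}/2$, we have $\Lambda(\zeta)\ge\ell\ge\log\om$. For $0\le\zeta\le\ell^{3/2}/2$,
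\[
E^*\psi_j(Y_j-\zeta)\ge e^{-\zeta}\int_0^{\ell^{3/2}/2}\psi_j(v)e^{-v}dv=(1-o(1))e^{-\zeta}.
\]
Since $\min_\zeta(\zeta-1+\omega e^{-\zeta})=\log\omega$, we obtain $\inf\Lambda\ge\log\om-o(1)$. This proves \eqref{post}.

The loss is nonnegative. By \eqref{Fn} and \eqref{post}, the Bayes risk is therefore at least
\[
(1-C\ell^{-3/2})(1-o(1/\ell))(R^*-o(1))=R^*-o(1).
\]
This proves the theorem.\qed

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{select}}

Fix $\al\in V$ and evaluate $g_j,\Gamma,\om,\Delta_n$ at $\al$. All estimates below are uniform in $\al$. Put $\chi_n=\Delta_n^\top\Gamma^{-1}\Delta_n$, so that $E\chi_n=p$ and $E\chi_n^2\le C$. Let $U_j$ be $Tg_j$ times the distance from $\theta_j$ to the nearest point of $\Pi$. The void probabilities give
\begin{equation}\label{void}
P(U_j>y_j\text{ for all }j)=\exp\Big(-\sum_jy_j+O(\ell^4/T)\Big),\qquad0\le y_j\le\ell^2.
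\end{equation}

\emph{Step 1: exceptional events.} Call a jump \emph{exceptional} if it shares its sampling interval with another jump, or if its size is within $2h^\rho$ of $\partial K\cup\{0\}$. The number $\mathcal E_n$ of exceptional jumps has mean $O(Th^\rho)=o(1)$. Its exponential moment of any fixed order is bounded. Indeed, the count of the first kind has such a moment $(1+O(h^2))^n$, and the count of the second kind is Poisson.

Let $\Omega_n$ be the event on which
\begin{itemize}
\item the continuous part of every increment is at most $\eta$ in absolute value;
\item $\|\Pi_\al\|\le\ell\sqrt T$ and $\mathcal E_n\le\ell$;
\item for each $j\in J$, more than $\ell$ points of $\Pi$ lie within $\ell^2/(Tg_j)$ of $\theta_j$.
\end{itemize}
Then $P(\Omega_n^c)$ is negligible. Let $\Omega_n^*\subset\Omega_n$ be the part on which no sampling interval contains two jumps, so that $P(\Omega_n\setminus\Omega_n^*)\le CTh$.

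On $\Omega_n$, an interval without jumps gives no retained increment. A jump that is not exceptional gives a retained increment within $\eta$ of it and inside $K$. Thus $\delta\le C\ell^2/T$ for both $\check\al_n=\hat\al_n$ and $\check\al_n=\tilde\al_n$. By Lemma \ref{global}, the quantity
\[
\KL(\al,\check\al_n)+|\HH(\check\al_n)-\HH^0|
\]
is at most $C(T\ell+n\ell^6/T^3)$ on $\Omega_n$, and it is always at most $Cn$. Its expectation over the complement of $\Omega_n^*$ is therefore $O(T^2h\ell+\ell^6/T)=o(1)$. We may work on $\Omega_n^*$.

\emph{Step 2: expansion of the estimators.} On $\Omega_n^*$ we have $U_j\le\ell^2$. The outermost retained increment in $I_j$ is within $\eta$ of the outermost jump there. Hence
\begin{equation}\label{vhat}
Tg_js_j(\theta_j-\hat\theta_{n,j})=U_j+O(T\eta).
\end{equation}
For a $C^1$ function $\varphi$, the sum of $\varphi$ over the retained increments differs from $\int\varphi\,d\Pi$ by at most $C\ell\|\varphi\|_{C^1}$. Together with \eqref{vhat}, this gives
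\[
\HH(\beta',\hat\theta_n)-\HH(\beta,\hat\theta_n)=\int\log\frac{g'}g\,d\Pi_\al-T\int_K\Psi(g,g')+O(\ell^2|\beta'-\beta|).
\]
Put $u=\sqrt T(\beta'-\beta)$. By \eqref{pois} and Assumption \ref{A2}, the right side is at most $C\ell|u|-c|u|^2$. So $\hat u=\sqrt T(\hat\beta_n-\beta)$ is $O(\ell)$. For $|u|\le\ell^2$, the right side equals $\Delta_n^\top u-\frac12u^\top\Gamma u+O(\ell^6T^{-1/2})$. Consequently $\hat u=\Gamma^{-1}\Delta_n+O(\ell^3T^{-1/4})$.

Moreover, $\HH(\beta,\hat\theta_n)-\HH^0=T(\lambda_\al-\lambda_{(\beta,\hat\theta_n)})+O(\mathcal E_n)$. We conclude that
\begin{equation}\label{Hhat}
\hat u^\top\Gamma\hat u=\chi_n+o(1),\qquad\HH(\hat\al_n)-\HH^0=\frac{\chi_n}2+\sum_jU_j+O(\mathcal E_n)+o(1).
\end{equation}

Put $\zeta_j=\log\om$. By \eqref{gen} and the continuity of $\pi_\al$, we have $\log\hat\omega_{n,j}=\zeta_j+o(1)$ on $\Omega_n^*$. Also $g_j(\hat\al_n)/g_j=1+O(\ell T^{-1/2})$. Hence
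\begin{equation}\label{Htil}
Tg_js_j(\theta_j-\tilde\theta_{n,j})=U_j-\zeta_j+o(1),\qquad\HH(\tilde\al_n)=\HH(\hat\al_n)-\sum_j\zeta_j+o(1).
\end{equation}
The $o(1)$ terms in this step have nonrandom bounds on $\Omega_n^*$. Both $(\al,\hat\al_n)$ and $(\al,\tilde\al_n)$ are local pairs there.

\emph{Step 3: expectations.} For nonrandom $\zeta\in[0,\ell]$ and $e_n\to0$ of either sign,
\begin{equation}\label{tail}
E[\psi_j(U_j-\zeta+e_n);\Omega_n^*]=e^{-\zeta}\big(1+O(|e_n|+\ell^4/T)\big)+O(\ell^6Th).
\end{equation}
To see this, replace $U_j$ by $U_j\wedge\ell^2$ and drop the restriction to $\Omega_n^*$, at a cost of $O(\ell^6Th)$. The resulting expectation is
\[
\int_0^\infty\dot\psi_j(v)P(U_j\wedge\ell^2>v+\zeta-e_n)dv.
\]
Now use \eqref{void} and $\int_0^\infty\dot\psi_j(v)e^{-v}dv=1$. In the same way, $E[U_j;\Omega_n^*]\to1$.

Note that $\om\ell^6Th\to0$ for both kinds of endpoint. Since $\psi_j$ is monotone, \eqref{tail} also covers random errors bounded by $|e_n|$.

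For $\hat\al_n$, apply Proposition \ref{loss}, and use \eqref{tail} with $\zeta=0$ and $e_n=\pm CT\eta$. If $k_j<\infty$, then $\om=O(\ell)$, so the error in \eqref{tail} remains $o(1)$ after multiplication by $\om$. This gives the stated risk of $\hat\al_n$.

For $\tilde\al_n$, take $\zeta=\zeta_j$. The $j$th endpoint contributes
\[
(1+o(1))\,\om e^{-\zeta_j}+\zeta_j-1+o(1)=\zeta_j+o(1),
\]
which gives the stated risk of $\tilde\al_n$.

Finally, \eqref{Hhat} and \eqref{Htil} yield
\[
E[\HH(\hat\al_n)-\HH^0]=\frac p2+m+o(1),\qquad E[\HH(\tilde\al_n)-\HH^0]=\frac p2+m-\sum_j\zeta_j+o(1).
\]
Adding the risks gives both formulas for $B_n$. This proves Theorem \ref{upper}.

For Corollary \ref{select}, let $J_0$ index the $r$ endpoints that are fixed in $\mathcal M_\star$. The variables $\chi_n$, $U_j$ and $\HH^0$ are the same in the two models. So \eqref{Hhat} gives
\[
\PIC_{\mathcal M_\star}-\PIC_{\mathcal M}=2\sum_{j\in J_0}U_j-2r+o_p(1).
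\]
By \eqref{void}, $2\sum_{j\in J_0}U_j$ converges in law to $\chi^2(2r)$. For $\widetilde\PIC$, \eqref{Htil} adds the term $-2\sum_{j\in J_0}\zeta_j$, which tends to $-\infty$.\qed

\subsection{Proof of Theorem \ref{slow}}

\emph{Proof of (1).} Fix $j\in J$. By \eqref{Q1}, each increment falls in $\theta_j+s_j[\sqrt h,2\sqrt h]$ with conditional probability at least $ch^{3/2}$. So some increment does so with probability at least $1-e^{-cnh^{3/2}}\ge c$. That increment is retained, and $\HH(\check\al_n)>-\infty$ then forces $|\check\theta_{n,j}-\theta_j|\ge\sqrt h$. On this event $D_n(\al,\check\al_n)\ge nh^{3/2}$, and Lemma \ref{global} proves (1).

\emph{Proof of (2).} We first show that, for all $\al,\al'$,
\begin{equation}\label{chi}
n\int\frac{(Q_1-Q_1')^2}{Q_1+Q_1'}\,\varpi(z)\,dz\le C(1+D_n),\qquad\varpi(z)=1+\frac{d(z,K\cup K')^2}h.
\end{equation}
Put $\mu(z)=\int_{K\cup K'}\varkappa$ and $\mu_j(z)=\int_{W_j}\varkappa$. By \eqref{Q1}, the fraction in \eqref{chi} is at most
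\[
Ch\Big(|\beta-\beta'|^2\mu+\sum_j\mu_j^2/\mu\Big).
\]
Also $\int\mu\varpi\le C$ and $\int\mu_j\varpi\le C|\delta_j|$. Since $\mu_j\le\mu$, only the terms with $|\delta_j|<\sqrt h$ need more work. For these, the region $|z-\theta_j|>\eta$ is negligible.

For $|z-\xi|\le2\eta$, the kernel $\varkappa(\xi)$ is bounded above and below by constant multiples of
\[
\int_0^1\phi_{h(tS(x)+(1-t)S(x+z))}(z-\xi)\,dt.
\]
Indeed, $\varkappa$ is a time average of integrals over $y_0+y_1=z-\xi$. Apply \eqref{G2} on $|y_0|\le A\eta$. The factors $1+O(\eta)$ in the variances change the resulting density by a factor $e^{O(\eta\ell^2)}$. The region $|y_0|>A\eta$ contributes at most $Ch^{-1/2}e^{-cA^2\ell^2}$, both to $\varkappa$ and to the Gaussian convolutions. For large $A$ this is of smaller order than the displayed integral, which is at least $ch^{-1/2}e^{-C\ell^2}$.

Thus, for $|z-\theta_j|\le\eta$, the values of $\varkappa$ on $[\theta_j-\sqrt h,\theta_j+\sqrt h]$ differ by a factor of at most $Ce^{C|z-\theta_j|/\sqrt h}$. Half of this interval lies in $K$, so
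\[
\mu_j/\mu\le C|\delta_j|h^{-1/2}e^{C|z-\theta_j|/\sqrt h}.
\]
Integrating against $\mu_j\varpi$ gives at most $C\delta_j^2/\sqrt h$. This proves \eqref{chi}.

Next we bound the loss. By the log-sum inequality, the one-step divergence is at most $h(\lambda'-\lambda)+E_x[\log(Q_\nu/Q_\nu')]$. By \eqref{Xi} and $\int Q_1dz=\lambda h$, this is at most
\[
\int\Psi(Q_1,Q_1')dz+Ch(h\ell+\delta^3).
\]
We have
\[
\Psi(y,y')\le C\frac{(y-y')^2}{y+y'}\Big(1+\log_+\frac y{y'}\Big),
\]
and \eqref{Q1} gives $\log(Q_1/Q_1')\le C(1+d(z,K')^2/h)\le C\varpi(1+\delta^2/h)$. Since $T\sqrt h\ge c$, we have $\delta/\sqrt h\le C(1+D_n)$. Also $T\delta^3\le CD_n$. Hence \eqref{chi} implies
\begin{equation}\label{cube}
\KL(\al,\al')\le C(1+D_n(\al,\al'))^3.
\end{equation}

The remaining step is the standard argument for a discretized likelihood (cf.\ \cite{BC}). Let $\mathcal G\subset\Theta$ be a grid with mesh $T^{-1/2}$ in $\beta$ and mesh $h^{1/4}T^{-1/2}$ in each unknown endpoint. Let $\bar\al_n$ maximize $l_n(\cdot)=l_n(\mathbf X_n,\cdot)$ over $\mathcal G$.

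Given $\al\in V$, choose an adjacent grid point $\al^\circ$ whose support contains $K$. Then $D_n(\al,\al^\circ)\le C$ and $Q_k\le C^kQ_k^\circ$. The $\chi^2$ divergence is subadditive over the components $e^{-\lambda h}Q_k$. The components with $k\ne1$ contribute $O(h^2)$, and $k=1$ contributes $O(1/n)$ by \eqref{chi}. Conditioning step by step, we obtain
\[
E_\al e^{l_n(\al)-l_n(\al^\circ)}\le(1+C/n)^n\le C.
\]
In the same way, Lemma \ref{global} gives a constant $c_0>0$ such that
\[
E_\al e^{(l_n(\al')-l_n(\al))/2}\le Ce^{-c_0D_n(\al,\al')}.
\]
A displacement of at least $i\ge1$ mesh widths in one coordinate gives $D_n\ge ci$, again because $T\sqrt h\ge c$. Hence $\sum_{\al'\in\mathcal G}e^{-c_0D_n(\al,\al')/2}\le C$.

Suppose that $D_n(\al,\bar\al_n)\ge r$. Then either $l_n(\al)-l_n(\al^\circ)\ge c_0r/2$, or some $\al'\in\mathcal G$ with $D_n(\al,\al')\ge r$ has $l_n(\al')-l_n(\al)\ge-c_0r/2$. Markov's inequality gives
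\[
P_\al(D_n(\al,\bar\al_n)\ge r)\le Ce^{-c_0r/4}.
\]
Together with \eqref{cube}, this proves (2).\qed

\begin{thebibliography}{99}
\bibitem{Aka} H. Akaike. A new look at the statistical model identification. \emph{IEEE Trans. Automat. Control} 19, 1974.
\bibitem{AD} A. Amiri and S. Dachian. On smooth change-point location estimation for Poisson processes. arXiv:2009.13968.
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{DF} D. Dacunha-Castelle and D. Florens-Zmirou. Estimation of the coefficients of a diffusion from discrete observations. \emph{Stochastics} 19, 1986.
\bibitem{EM} S. Eguchi and H. Masuda. Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463.
\bibitem{GHH} S. Gr{\o}nneberg, G. Hermansen and N. L. Hjort. Estimation, inference and model selection for jump regression models. arXiv:2602.21663.
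\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{HP} K. Hirano and J. R. Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica} 71, 2003.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{Ish} Y. Ishikawa. Asymptotic behavior of the transition density for jump type processes in small time. \emph{Tohoku Math. J.} 46, 1994.
\bibitem{KU} S. Kusano and M. Uchida. QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
\bibitem{Nin} Y. Ninomiya. Information criterion for Gaussian change-point model. \emph{Statist. Probab. Lett.} 72, 2005.
\bibitem{OU} T. Ogihara and Y. Uehara. Local asymptotic normality for ergodic jump-diffusion processes via transition density approximation. \emph{Bernoulli} 29, 2023.
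\bibitem{OY} T. Ogihara and N. Yoshida. Quasi-likelihood analysis for the stochastic differential equation with jumps. \emph{Stat. Inference Stoch. Process.} 14, 2011.
\bibitem{Pic} J. Picard. Density in small time at accessible points for jump processes. \emph{Stochastic Process. Appl.} 67, 1997.
\bibitem{SY} Y. Shimizu and N. Yoshida. Estimation of parameters for diffusion processes with jumps from discrete observations. \emph{Stat. Inference Stoch. Process.} 9, 2006.
\bibitem{Uch} M. Uchida. Contrast-based information criterion for ergodic diffusion processes from discrete observations. \emph{Ann. Inst. Statist. Math.} 62, 2010.
\bibitem{Ueh} Y. Uehara. Predictive information criterion for jump diffusion processes. arXiv:2508.00411, 2025.
\end{thebibliography}

\end{document}
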